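# The approximation order of sums of $n$ piecewise linear polynomials on convex partitions of the square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for every fixed $n$, the exponent of the best $L_p$-approximation of the unit ball of $W_p^3((0,1)^2)$, $1\le p\le\infty$, by sums of $n$ piecewise linear polynomials on arbitrary convex partitions with $N$ cells in total. The error is $N^{-\alpha_n+o(1)}$, where $\alpha_n=1,\frac65,\frac43,\frac{18}{13},\frac{10}7,\dots$ is an explicit sequence increasing to $\frac32$. Thus the exponent $\frac65$ of Davydov and Rabarison is optimal for two partitions, and every further partition improves it. For sums of $n$ piecewise constants on the unit ball of $W_p^2((0,1)^2)$ the exponent is $\frac{2n}{2n+1}$. The lower bounds require no assumptions on the shapes of the convex cells or on the size of the coefficients.

## 1 Introduction

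Let $\Omega=(0,1)^2$. A *convex partition* is a finite family of disjoint open convex sets, the *cells*, that cover $\Omega$ up to a null set. We write $\Pi_k$ for the bivariate polynomials of degree less than $k$. If $\mathcal P=\{\Delta^{(1)},\dots,\Delta^{(n)}\}$ is a system of convex partitions, then $|\mathcal P|$ is its total number of cells, and $S_k(\mathcal P)$ consists of the sums $s_1+\dots+s_n$ in which $s_\nu$ belongs to $\Pi_k$ on each cell of $\Delta^{(\nu)}$. We study
$$
\mathcal E_{k,n}(N)_p:=\sup_{\|f\|_{W_p^{k+1}(\Omega)}\le1}\ \inf_{|\mathcal P|\le N}\ \inf_{s\in S_k(\mathcal P)}\|f-s\|_p,\qquad k=1,2,
$$
where $\mathcal P$ runs over the systems of $n$ convex partitions.

On one partition, piecewise constants achieve the order $N^{-2/3}$ [5, 12], and piecewise linear polynomials achieve $N^{-1}$. Both are saturation orders [5]. The estimate for constants was extended to larger Sobolev spaces in [6]. Davydov and Rabarison [7] discovered that overlaying partitions can raise the order. In the plane they obtain $N^{-6/5}$ for $k=2$, with two partitions adapted to $f$ or with three fixed ones. For $k=1$ they obtain $N^{-2/3}$ with two fixed partitions.

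This raises the question of how much each additional partition is worth. We show that
$$
c\,N^{-\alpha_{k,n}-\eta}\le\mathcal E_{k,n}(N)_p\le C\,N^{-\alpha_{k,n}}
$$
for all $n\ge1$, $1\le p\le\infty$ and $\eta>0$, with constants independent of $N$ (Theorems 1 and 3), where
$$
\alpha_{1,n}=\frac{2n}{2n+1},\qquad
\alpha_{2,2J}=\frac{6(2^J-1)}{2^{J+2}-3},\qquad
\alpha_{2,2J+1}=\frac{3\cdot2^J-2}{2^{J+1}-1}.\tag{1}
$$
As $n$ grows, the order approaches $N^{-(k+1)/2}$, which is that of piecewise polynomials of the next higher degree on a uniform grid. No fixed $n$ attains it. The lower bound concerns the worst case over the unit ball, and its proof is specific to two variables.

The upper bound comes from applying the slicing of [5, 7] to a standard multilevel decomposition of $f$. The main work is the lower bound. We show that a partition can serve only a limited range of scales at a given point, and that every relevant scale needs one partition, or two in the piecewise linear case. The difficulty is to exclude any help from partitions whose cells are too long for the scale. Such cells need not be parallel, may fill only part of the area, and may carry huge coefficients that cancel each other.

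Theorem 2 deals with all three obstacles. It is a non-representability result in the tradition of Vitushkin and Henkin [17], and is related to the sublevel set inequalities of Christ [3]. It allows any number of Lipschitz families of lines and any semialgebraic outer function. Its proof borrows Warren's count of sign patterns [18], the "number on the forehead" model [1], concatenation in the spirit of Tao and Ziegler [15], and learning from samples on a grid [2, 4].

Section 2 contains the algorithm, Section 3 the theorem on superpositions, and Section 4 the lower bounds.

All sets and maps below are Borel, and the *density* of $G$ in $R$ is $|G\cap R|/|R|$. We use the Markov and Remez inequalities for polynomials of bounded degree. By the Bramble–Hilbert lemma [8], for any square $\omega$ and $f\in W_p^r(\omega)$ there is $q\in\Pi_r$ with
$$
|f-q|_{W_p^i(\omega)}\le C\operatorname{diam}^{r-i}(\omega)\,|f|_{W_p^r(\omega)},\qquad i=0,\dots,r.\tag{2}
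$$
Let $\Delta_hU(y)=U(y+h)-U(y)$. Whitney's theorem [9] says that a bounded function on a square with all differences $|\Delta_h^rU|\le\epsilon$ is within $C_r\epsilon$ of $\Pi_r$ in $L_\infty$. We need a version with exceptional sets. Its proof is the self-correction argument of [11, 14].

**Lemma 1.** *For each $r$ there is $C$ with the following property. Let $R$ be a rectangle centred at the origin, and suppose that $|\Delta_h^rU(y)|\le\epsilon$ for all $(y,h)\in CR\times CR$ outside a set of measure $\delta|R|^2$. Then some $P\in\Pi_r$ satisfies $|U-P|\le C\epsilon$ on $R$ outside a set of measure $C\delta|R|$.*

*Proof.* We may assume that $R=[-1,1]^2$ and that $\delta$ is small. Put $c_j=(-1)^{j+1}\binom rj$ and $U_h(y)=\sum_{j=1}^rc_jU(y+jh)$, so that $U-U_h=\pm\Delta_h^rU$.

Fix $y\in R$, and let $h,h'$ be independent and uniform in $(r+1)R$. For $j\ge1$ the pair $(y+jh,h')$ has a bounded probability density. Hence, with probability $1-O(\delta)$, both $U_h(y)$ and $U_{h'}(y)$ are within $O(\epsilon)$ of $\sum_{i,j}c_ic_jU(y+jh+ih')$. The least median $\tilde U(y)$ of $U_h(y)$ therefore equals $U_h(y)+O(\epsilon)$ with probability $1-O(\delta)$. The function $\tilde U$ is bounded, since $U$ is bounded outside a set of small measure.

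Now let $y,y+rg\in R$, and take $h,h'$ uniform in $R$. With positive probability we have $\tilde U(y+ig)=U_{h+ih'}(y+ig)+O(\epsilon)$ for $i=0,\dots,r$, and $|\Delta^r_{g+jh'}U(y+jh)|\le\epsilon$ for $j=1,\dots,r$. Thus
$$
\Delta_g^r\tilde U(y)=\sum_{j=1}^rc_j\Delta^r_{g+jh'}U(y+jh)+O(\epsilon)=O(\epsilon),
$$
and Whitney's theorem applies to $\tilde U$. Finally, $U(y)=\tilde U(y)+O(\epsilon)$ whenever the hypothesis holds at $y$ for at least half of the $h\in(r+1)R$. This excludes a set of $y$ of measure $O(\delta)$. □

**Lemma 2.** *Let $G'\subset G\subset\Omega$ with $|G'|\ge\gamma$. Assign to each $x\in G'$ at most $m$ members $R$ of a finite family of rectangles centred at the origin, such that $G$ has density at least $\gamma$ in $x+R$. Then there are sets $V(R)\subset R$ of $\dim\Pi_r$ points, and $G''\subset G'$ with $|G''|\ge c$, such that*
$$
x+V(R)\subset G,\qquad \max_R|P|\le C\max_{V(R)}|P|\quad(P\in\Pi_r),
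$$
*whenever $R$ is assigned to $x\in G''$. Here $c,C>0$ depend only on $\gamma,m,r$.*

*Proof.* Choose all points independently and uniformly. The best constant in the inequality is almost surely finite, and by affine invariance its distribution does not depend on $R$. For large $C$, a given $x\in G'$ therefore meets all requirements with probability at least $(\gamma^{\dim\Pi_r}/2)^m$. Now apply Fubini's theorem. □

## 2 Sums of piecewise polynomials on nested grids

Set $J=\lfloor n/k\rfloor$ and
$$
u_0=0,\qquad ku_j=u_{j-1}+k-\alpha_{k,n},\quad j=1,\dots,J.\tag{3}
$$
Thus $u_j=j(1-\alpha_{1,n})$ for $k=1$, and $u_j=(2-\alpha_{2,n})(1-2^{-j})$ for $k=2$. The values (1) are the solutions of
$$
(k+1)u_J=\alpha_{k,n}\quad\text{if } n=kJ,\qquad 1+u_J=\alpha_{2,n}\quad\text{if } k=2,\ n=2J+1.\tag{4}
$$
Since $\alpha_{k,n}<(k+1)/2$, we have $u_J<1/2$.

**Algorithm 1.** *Assume $f\in W_p^{k+1}(\Omega)$. Let $m_j$ be the largest power of two not exceeding $N^{u_j}$, and put $q_0=0$. For $j=1,\dots,J$, divide $\Omega$ into $m_j^2$ equal squares, and let $q_j$ be given on each of them by (2) with $r=k+1$. On each square write*
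$$
q_j-q_{j-1}=\sum_{\nu=1}^kc_\nu(\sigma_\nu\cdot x)^k\pmod{\Pi_k}
$$
*with orthonormal vectors $\sigma_\nu$. For each $\nu$, form a partition by cutting every square into $\lfloor N/m_j^2\rfloor$ slices of equal width, using lines orthogonal to its vector $\sigma_\nu$. If $n>kJ$, add the finest uniform dyadic partition with at most $N$ squares.*

**Theorem 1.** *Let $k\in\{1,2\}$, $n\ge1$ and $1\le p\le\infty$. Then $\mathcal E_{k,n}(N)_p\le CN^{-\alpha_{k,n}}$ for $N\ge n$, where $C$ depends only on $n$.*

*Proof.* The algorithm produces $n$ partitions with at most $nN$ cells, so it suffices to bound its error by $CN^{-\alpha_{k,n}}$. Let $\|f\|_{W_p^{k+1}}\le1$, and understand seminorms piecewise. By (2), $|f-q_j|_{W_p^k}\le C/m_j$ for $j\ge0$, and hence $|q_j-q_{j-1}|_{W_p^k}\le C/m_{j-1}$.

A slice of level $j$ lies in a strip $a\le\sigma_\nu\cdot x\le a+Cm_j/N$. On it we replace $(\sigma_\nu\cdot x)^k$ by $(\sigma_\nu\cdot x)^k-(\sigma_\nu\cdot x-a)^k\in\Pi_k$. By (3), this approximates $q_j-q_{j-1}$ in $L_p$ with error at most
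$$
C(m_j/N)^k/m_{j-1}\le CN^{-\alpha_{k,n}}.
$$
If $n=kJ$, the remainder satisfies $\|f-q_J\|_p\le Cm_J^{-k-1}$. Otherwise the additional partition refines the grid of $q_J$, and by (2) it approximates $f-q_J$ with error at most $CN^{-1}m_J^{-1}$. In both cases (4) gives the required bound. □

## 3 Superpositions of ruled maps

We use three facts about semialgebraic sets and maps.

- They are closed under definitions with real quantifiers [10].
- Every semialgebraic family of nonempty sets has a semialgebraic choice function [10].
- A system of $P$ polynomials of degree at most $d$ in $V$ variables has at most $(CdP)^V$ sign patterns in $\{-,0,+\}^P$ [13, 18].

Let $\Psi$ be a semialgebraic map of $r$ vector arguments, and let $[L]=\{1,\dots,L\}$. A *$\Psi$-array* is a family
$$
\Psi(g_1(l),\dots,g_r(l)),\qquad l\in[L]^r,
$$
in which $g_i$ does not depend on $l_i$. It has $O(L^{r-1})$ real parameters. If $\Psi$ takes finitely many values, the third fact shows that for $L\ge2$ the number of $\Psi$-arrays is at most
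$$
\exp(C_\Psi L^{r-1}\log L).\tag{5}
$$

From now on $\lambda$ is an integer tending to infinity, and $B=(0,\lambda)^2$. A *labelling* is a function $\xi:\mathbb R^2\to[K]$ that is constant on the unit squares of the integer grid and $\lambda$-periodic in both variables.

**Lemma 3.** *For each $K$ there are labellings $\xi=\xi_\lambda$ with the following property. Let $r\ge2$, let $\Psi$ take values in $\{0,\dots,K\}$, let $\lambda$ be sufficiently large, and put $L=\lceil\log\lambda\rceil$. If the points $x_l=x+\sum_il_iv_i$, $l\in[L]^r$, lie in distinct unit squares of $B$, then no $\Psi$-array agrees with $(\xi(x_l))$ in more than $2L^r/K$ places.*

*Proof.* Choose the labels in $B$ independently and uniformly. As $x,v_1,\dots,v_r$ vary, the sign pattern bound leaves at most $\lambda^{C_r}$ assignments of the points to squares. By (5) and Hoeffding's inequality, the probability of failure is at most
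$$
\lambda^{C_r}\exp\big(C_\Psi L^{r-1}\log L-2L^r/K^2\big),
$$
which is summable in $\lambda$. It suffices to consider countably many $\Psi$, because the coefficients of the polynomials defining $\Psi$ can be included in $g_1$. The Borel–Cantelli lemma completes the proof. □

A map $A$ from $G\subset\mathbb R^2$ to a Euclidean space is *$(\ell,w)$-ruled* if each $x\in G$ is the centre of a closed rectangle $T(x)$ with half-sides $\ell$ and $w$, such that $T(x)\cap T(x')\ne\emptyset$ implies that these rectangles have the same direction and $A(x)=A(x')$.

**Theorem 2.** *Let $\xi_\lambda$ be as in Lemma 3. Fix $m,M\in\mathbb N$ and a semialgebraic map $\Phi$ with values in $\{0,\dots,K\}$. Suppose that for infinitely many $\lambda$ there are a set $G\subset B$ and $(\lambda^2,\lambda^{-M})$-ruled maps $A_1,\dots,A_m$ on $G$ such that*
$$
\Phi(x,A_1(x),\dots,A_m(x))=\xi_\lambda(x),\qquad x\in G.
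$$
*Then $\limsup|G|/|B|\le C/K$, where $C$ depends only on $m$ and $M$.*

*Proof.* We pass to subsequences so that all choices among boundedly many cases are independent of $\lambda$. Put $\kappa=\lambda^{-2}$ and $\Lambda=\lambda^{1/(10m)}$. In Step 1 we shrink $G$ by a factor depending only on $m$ and $M$. We then prove the bound $2/K$.

*Step 1: foliations.* Take $m+1$ equally spaced directions. One of them makes an angle of at least $\pi/(2m+2)$ with all $m$ rectangles on a portion $1/(m+1)$ of $G$. Keep this portion and rotate the coordinates to make that direction vertical.

The axis of the $\nu$-th rectangle at $x$ is now a line with bounded slope $\beta_\nu(x)$ and intercept $u_\nu(x)$. Two such lines with the same $\nu$ and different slopes cannot meet in a strip $|x_1|\le c\lambda^2$. Hence $\beta_\nu=\hat\beta_\nu\circ u_\nu$ on $G$, where $\hat\beta_\nu$ extends to a bounded $O(\kappa)$-Lipschitz function on $\mathbb R$. Moreover, $|u_\nu(x)-u_\nu(x')|\le\lambda^{-M}/2$ forces the two rectangles to meet. So there is a map $\hat A_\nu$ with $\hat A_\nu(u)=A_\nu(x)$ whenever $x\in G$ and $|u-u_\nu(x)|<\lambda^{-M}/4$.

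After shrinking $G$ and reordering, each gap $\beta_{\nu+1}-\beta_\nu$ lies throughout $G$ in an interval $[a_\nu,b_\nu]$, which is either $[0,\lambda^{-M-3}]$ or of the form $[\theta_\nu,\Lambda\theta_\nu]$. For $\nu=1,\dots,m-1$ in turn, truncate $\hat\beta_{\nu+1}$ so that it lies between $\hat\beta_\nu+a_\nu/2$ and $\hat\beta_\nu+2b_\nu$. This preserves the Lipschitz bound.

If lines of these two families with intercepts $u,u'$ meet at $x=O(\lambda)$, then $|u-u'|=|x_1|\,|\hat\beta_{\nu+1}(u')-\hat\beta_\nu(u)|$. Consequently
$$
\hat\beta_{\nu+1}(u')-\hat\beta_\nu(u')=(1+o(1))\big(\hat\beta_{\nu+1}(u')-\hat\beta_\nu(u)\big).
$$
It follows that the truncation does not affect the lines through points of $G$.

The lines $x_2=u+\hat\beta_\nu(u)x_1$ foliate the strip $|x_1|\le\lambda^{3/2}$, and this extends $u_\nu$ and $\beta_\nu$ to the strip. Only points $x=O(\lambda)$ will be used. At all of them the gaps lie in $[a_\nu/3,3b_\nu]$, and
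$$
|u_\nu(x+h)-u_\nu(x)|\le2|h_2-\beta_\nu(x)h_1|,\qquad
|\beta_\nu(x+h)-\beta_\nu(x)|\le C\kappa|h_2-\beta_\nu(x)h_1|.\tag{6}
$$
We set
$$
H_\nu(x;\ell,W)=\{h:\ |h_1|\le\ell,\ |h_2-\beta_\nu(x)h_1|\le W\}.
$$

*Step 2: fields.* A *field* $a$ assigns to each point $x$ a probability distribution $a(x)$ on a fixed Euclidean space. Samples from fields are drawn independently unless stated otherwise. For vectors $z_{ij}$, $i\in[r]$, $j\in[L]$, write $z(l)=\sum_iz_{il_i}$.

We say that $a$ *splits* on a family of sets $H(x)$ if there are $r$ and $\Psi$, independent of $\lambda$, with the following property. For any constant $c$, any $|x|\le c\lambda$, any $L$ and any $z_{ij}\in cH(x)$, there is a random $\Psi$-array whose $l$-th entry has distribution within $o(1)$ of $a(x+z(l))$ in total variation. The $o(1)$ is uniform in $x,L,z,l$, and the law of the maps $g_i$ depends measurably on $x,z$. Thus the field can be sampled at a sum of $r$ variables from data each of which omits one variable.

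Initially let $a_\nu(x)$ be the law of $\hat A_\nu(u_\nu(x)+\tau)$, with $\tau$ uniform in $(-\lambda^{-M}/4,\lambda^{-M}/4)$. By (6), it splits with $r=1$ on $H_\nu(x;\ell,W)$ for
$$
\ell=\lambda/\Lambda,\qquad W=\lambda^{-M-1}.\tag{7}
$$
Let $a_0(x)$ be the law of $(x,\xi(x+h))$, with $h$ uniform in the disc of radius $1/\log\lambda$. It splits with $r=2$ on the disc of radius $1/\Lambda$.

Call samples of $a_0,\dots,a_m$ a *success* if $\Phi$, applied to the position in $a_0$ and to $a_1,\dots,a_m$, returns the label in $a_0$. The *value* is the probability of success at a uniform point of $B$. Initially it is at least $|G|/|B|-o(1)$.

We shall group $1,\dots,m$ into blocks of consecutive indices, with all gaps inside a block of size $O(W/\ell)$. A block is named by one of its indices and has a single field, which supplies all of its arguments of $\Phi$. If two blocks are separated by a gap $O(W/\ell)$, their sets $H_\nu$ are comparable, and the product of their fields splits again. To see this, use a separate group of variables for each field, and absorb the other group into the base point, as (6) permits.

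*Step 3: widening one field.* Let $\ell\le\lambda/\Lambda$, $W\le\Lambda^{-2}$ and $\ell'=\ell/\log\lambda$. Suppose that:

- slopes from different blocks differ by at least $\Lambda^2W/(3\ell)$;
- $a_\nu$ splits on $H(x):=H_\nu(x;\ell,W)$;
- every other block field $a_\mu$ splits on $H_\mu(x;\ell',W)$.

We claim that for any $\delta>0$ the field $a_\nu$ can be replaced by a field $\tilde a$ that splits on $H_\nu(x;\ell',\Lambda W)$, with a loss of at most $7\delta+o(1)$ in the value.

Let $r,\Psi$ belong to $a_\nu$, let $b$ be the product of all other fields, including $a_0$, and fix a large constant $L$. To sample $\tilde a(y)$, choose uniformly an index $l\in[L]^r$, a subset $T\subset[L]^r\setminus\{l\}$, and vectors $\zeta_{ij}\in H(y)$. For each $l'\in T$ draw $b_{l'}$ from $b$ at the point
$$
y-\zeta(l)+\zeta(l').\tag{8}
$$
Select a $\Psi$-array with the largest number of successes against $(b_{l'})_{l'\in T}$, and return its $l$-th entry. The selection is made by a semialgebraic function of $T$ and $(b_{l'})_{l'\in T}$ only.

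*The value of $\tilde a$.* Let $y$ be uniform in $B$ and put $x=y-\zeta(l)$. The law of $(x,\zeta,l)$ is within $o(1)$ of the law in which $x$ is uniform in $B$, the $\zeta_{ij}$ are uniform in $H(x)$, and $l$ is independent of them. Indeed, both laws are uniform on sets of equal measure. These sets almost coincide, because $\ell=o(\lambda)$ and $\ell|\beta_\nu(y)-\beta_\nu(x)|=o(W)$.

Work with the second law, and draw $b_{l'}$ at all points $x+\zeta(l')$. Let $\pi$ be the largest proportion of successes achieved by a $\Psi$-array. Since $a_\nu$ splits, the expectation of $\pi$ is at least the old value minus $o(1)$.

For fixed $(b_{l'})$, the sign pattern bound shows that the number of possible sets of successes satisfies (5). Let $T$ be a uniform subset of $[L]^r$, with $L$ large. By Hoeffding's inequality, with probability at least $1-\delta$ it contains half of each of these sets, up to an error $\delta L^r$. The selected array then has at least $(\pi/2-3\delta)L^r$ successes outside $T$.

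In the definition of $\tilde a$, the pair $(l,T)$ is uniform among the pairs with $l\notin T$. The probability of success is therefore $2L^{-r}$ times the expected number of successes outside a uniform $T$. This is at least $\pi-7\delta$.

*The splitting of $\tilde a$.* For each $i\in[r]$ and each other field $a_\mu$, including $\mu=0$, take a group $Z_{i\mu}$ of as many variables as the splitting of $a_\mu$ requires. All variables range over finite lists in $cH_\nu(x;\ell',\Lambda W)$, and $y$ is $x$ plus their sum.

Write a variable of $Z_{i\mu}$ as $z=z'+z''$, where $z'$ has slope $\beta_\nu(x)$, and $z''$ has slope $\beta_\mu(x)$, or is vertical if $\mu=0$. With $\theta=|\beta_\mu(x)-\beta_\nu(x)|$ we have
$$
|z'|=O(\ell'),\qquad |z''|=O(\Lambda W/\theta)=O(\ell/\Lambda)\ \ (\mu\ne0),\qquad |z''|=O(1/\Lambda)\ \ (\mu=0).
$$
Let $z'_{(i)}$ be the sum of the $z'$ over all groups $Z_{i\mu}$ with the given $i$.

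Choose $l$, $T$ and uniform $\zeta_{ij}\in H(x)$ independently of the variables, and use $\zeta_{il_i}+z'_{(i)}$ in place of $\zeta_{il_i}$. The resulting law is within $o(1)$ of the one required for $\tilde a(y)$. This is because $z'_{(i)}\in o(1)H(x)$ and, by (6), $\ell|\beta_\nu(y)-\beta_\nu(x)|=O(\kappa\ell\Lambda W)=o(W)$. The point (8) becomes
$$
x-\zeta(l)+\zeta(l')+\sum z''+\sum_{i:\ l'_i=l_i}z'_{(i)}.
$$

Given $l'\in T$ and $\mu$, take $i$ with $l'_i\ne l_i$. The point has the form $x'+\sum_{z\in Z_{i\mu}}z''$, where $x'$ does not depend on the variables of $Z_{i\mu}$, and $x'-x\in O(1)H_\nu(x;\ell,\Lambda W)$. For $\mu\ne0$, (6) gives
$$
|\beta_\mu(x')-\beta_\mu(x)|\,|z''|=O(\kappa\theta\ell)\cdot O(\Lambda W/\theta)=o(W),
$$
so that $z''\in H_\mu(x';\ell',W)$. Hence, for every $\mu$, the splitting of $a_\mu$ at $x'$ produces the required sample from data each omitting a variable of $Z_{i\mu}$.

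Do this independently for the boundedly many pairs $(l',\mu)$. The output $\tilde a(y)$ is a fixed semialgebraic function of these data and of $(l,T)$. The claim follows.

*Step 4: iteration.* Starting from (7), repeat the following round as long as $W\le\Lambda^{-2}$.

1. While some $\theta_\nu$ lies strictly between $W/(\Lambda\ell)$ and $\Lambda^2W/\ell$, divide $\ell$ by $\Lambda^3$.
2. Merge blocks across all gaps with $a_\nu=0$ or $\theta_\nu\le W/(\Lambda\ell)$, where $a_\nu$ is the endpoint from Step 1. The remaining gaps are at least $\Lambda^2W/(3\ell)$.
3. Apply Step 3 to each block in turn, and replace $(\ell,W)$ by $(\ell/\log\lambda,\Lambda W)$.

The number of rounds is bounded in terms of $m$ and $M$. Since $W/\ell$ never decreases, there are at most $m$ divisions by $\Lambda^3$ altogether. At the end all block fields split with $\ell\ge\lambda^{1/2}$ and $W\ge\Lambda^{-2}$, and the value is at least $|G|/|B|-C_{m,M}\delta-o(1)$.

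*Step 5: conclusion.* Divide $B$ into equal squares of side comparable to $\Lambda$, and let $x_0$ be the centre of one of them. Give each block $\nu$ as many vectors $v_i$ of slope $\beta_\nu(x_0)$ as its splitting has variables. Let $r\ge2$ be their total number, and choose $|v_i|=(4L)^i$ with $L=\lceil\log\lambda\rceil$.

For $x$ in this square the points $x_l=x+\sum l_iv_i$ lie in distinct unit squares, and $|x_l-x|=o(\Lambda)$. By (6), the vectors $l_iv_i$ of block $\nu$ belong to $H_\nu(x';\ell,W)$ for all $x'=x_0+O(\Lambda)$. Also, $x_l$ is a sum of two terms each omitting a variable. So, up to $o(1)$ in the law of each entry, the outputs of $\Phi$ at the points $x_l$ form a random $\Psi$-array for a fixed $\Psi$.

Apply Lemma 3 and average over $x$ and $x_0$. Boundary effects and the perturbation of the label in $a_0$ contribute $o(1)$. The value is thus at most $2/K+o(1)$. Since $\delta$ was arbitrary, the proof is complete. □

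## 4 Lower bounds for sums of piecewise polynomials

**Theorem 3.** *Let $k\in\{1,2\}$, $n\ge1$, $1\le p\le\infty$ and $\eta>0$. Then $\mathcal E_{k,n}(N)_p\ge cN^{-\alpha_{k,n}-\eta}$ for $N\ge n$, where $c>0$ depends only on $n$ and $\eta$.*

Fix $\alpha$ with $\alpha_{k,n}<\alpha<(k+1)/2$, then a large integer $D$, and then $K$ large in terms of $n$ and $D$. Put $N=\lambda^D$ and $\epsilon=N^{-\alpha}$.

A property holds for *most* points if it fails on a set of measure $o(1)$. A set is *substantial* if its measure is bounded below by a positive constant that depends only on $n$ and $D$, and not on $K$. Constants in $O(\cdot)$ may depend on all fixed parameters.

**The function.** Let $\psi$ be smooth with compact support in $(-\frac12,\frac12)^2$. On a concentric square of area $1-\frac1{4D}$ we require $\psi(y)=y_1$ if $k=1$, and $\psi(y)=|y|^2/2$ if $k=2$. Let $c(y)$ be the centre of the unit square containing $y$, take $\xi$ from Lemma 3, and set
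$$
\phi(y)=\xi(y)\psi(y-c(y)),\qquad f(x)=\sum_{i=1}^D\lambda^{-i(k+1)}\phi(\lambda^ix).
$$
Then $\|f\|_{W_\infty^{k+1}}=O(1)$.

We call $\rho=\lambda^{-i}$, $1\le i\le D$, a *scale*. Let $\Omega_0$ be the set of $x$ for which all points $\lambda^ix$ lie in the inner squares. Then $|\Omega_0|\ge3/4$, and on $\Omega_0$ we have for each scale
$$
\partial_1^kf(x)=b_\rho(x)+\rho\,\xi(x/\rho)+o(\rho),\tag{9}
$$
where $b_\rho$ is constant on the squares of the grid with step $\lambda\rho$. For $k=2$ the Hessian $\nabla^2f(x)$ is this number times the identity.

Suppose that for infinitely many $\lambda$ there is $s=s_1+\dots+s_n\in S_k(\mathcal P)$ with
$$
|\mathcal P|\le N,\qquad\|f-s\|_1\le\epsilon/\lambda.\tag{10}
$$
We shall derive a contradiction, again passing to subsequences freely.

**The cells.** By John's theorem, a cell $\omega$ contains an ellipse, with centre $c_\omega$ say, whose double contains $\omega$. Let $\delta=1/\log\lambda$. Call $x$ *regular* if $|f(x)-s(x)|\le\epsilon$ and, in each partition, $x\in c_\omega+(1-\delta)(\omega-c_\omega)$ for a cell $\omega$ of area at least $\delta/N$. Most points are regular.

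The cell of a regular point $x$ contains a copy of its ellipse, scaled by $\delta$ and centred at $x$. Hence the cell of $x$ in $\Delta^{(\nu)}$ contains a rectangle centred at $x$ with unit direction $e_\nu(x)$ and half-sides
$$
1\ge\ell_\nu(x)\ge w_\nu(x),\qquad\ell_\nu(x)w_\nu(x)=\frac1{\lambda N}.\tag{11}
$$
These three quantities depend only on the cell. If $x,y$ are regular, $\ell=\min\{\ell_\nu(x),\ell_\nu(y)\}$ and $|x-y|\le\ell/2$, then
$$
\sin\angle(e_\nu(x),e_\nu(y))\le\frac2\ell\operatorname{dist}\big(y,\,x+\mathbb Re_\nu(x)\big),\tag{12}
$$
since otherwise the axes of rectangles in two different cells would cross.

Given a scale $\rho$, define $t$ and $\ell_*$ by
$$
\epsilon/t^k=\rho/\lambda,\qquad\ell_*=\lambda^3\rho.
$$
At a regular point $x$, the summand $s_\nu$ is called

- *long* if $\ell_\nu(x)\ge\ell_*$;
- *active* if it is not long and $w_\nu(x)\le\lambda t$;
- *passive* otherwise.

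A passive summand is a single polynomial within distance $\lambda t$ of $x$.

Theorem 2 will be used in the following form, valid for large $K$.

(∗) *On a substantial set, $\xi(x/\rho)$ cannot be a fixed semialgebraic function of $x$, $\rho$, $b_\rho(x)$ and at most $C(n,D)$ maps that are $(\lambda^2\rho,\,1/(\lambda N))$-ruled.*

To see this, take the square of side $\lambda\rho$ in which the set is densest, and rescale it to $B$. Its position, $\rho$ and $b_\rho$ form one more ruled map, a constant one. Theorem 2 applies with $M=D+1$.

**Lemma 4.** *If $t\le\rho/\lambda$, then for large $\lambda$ the regular points of $\Omega_0$ without an active summand have measure less than $1/(4D)$.*

*Proof.* Otherwise there is a substantial set $G$ of such points on which the set $\mathcal L$ of long indices is constant. Let $R=[-t,t]^2$. By discarding the squares of a $t$-grid in which $G$ has small density, we obtain a substantial $G'\subset G$ to which Lemma 2 applies, with this $R$ and $r=k+1$.

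For $x\in G''$ let $P\in\Pi_{k+1}$ interpolate $\sum_{\mu\in\mathcal L}s_\mu$ on $x+V(R)$. On $x+R$, the function $f$ differs from its Taylor polynomial of degree $k$ by $O(t^{k+1})=O(\epsilon)$, and the passive summands belong to $\Pi_k$. Markov's inequality gives
$$
\partial_1^kP=\partial_1^kf(x)+O(\epsilon/t^k).
$$
By (9), $\xi(x/\rho)$ is the integer nearest to $(\partial_1^kP-b_\rho)/\rho$.

For $\mu\in\mathcal L$ and $v\in V(R)$, consider the map that sends $x$ to $v$ and the coefficients of $s_\mu$ at $x+v$. It is ruled as in (∗), because $x+v\in G$. These maps and $x$ determine $P$ rationally, contrary to (∗). □

The next lemma is specific to piecewise linear polynomials. The idea is that a single active summand can only contribute an essentially singular Hessian, which leaves at most two possibilities for the label.

**Lemma 5.** *If $k=2$ and $t^2\le\lambda^{-20}/N$, then for large $\lambda$ the regular points of $\Omega_0$ with exactly one active summand have measure less than $1/(4D)$.*

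*Proof.* Otherwise, after renumbering, there is a substantial set $G$ of such points on which $s_1$ is active, the set $\mathcal L$ of long indices is constant, and $\ell_0\le\ell_1(x)\le\lambda\ell_0$ for some $\ell_0$ with $(\lambda N)^{-1/2}\le\ell_0<\ell_*$. Put $w_0=1/(\lambda^2N\ell_0)\le w_1(x)$ and $t'=\lambda^3t$. Then
$$
t'^2\le\lambda^{-14}/N=\lambda^{-12}\ell_0w_0,\qquad t'^3\le\epsilon.\tag{13}
$$

*Step 1: local directions.* Consider the squares $Q\subset\Omega$ of a grid with step $t'$. Let $e_\nu^Q$ be the direction $e_\nu$ at a regular point of $Q$ where $\ell_\nu$ is largest. By (11)–(13), every regular $y\in Q$ satisfies
$$
\angle(e_\nu(y),e_\nu^Q)=O(t'/\ell_\nu(y)),\qquad y+[-t',t']e_\nu^Q\ \text{ lies in the cell of }y.\tag{14}
$$

Let $\bar\jmath$ be the largest integer with $\lambda^{-\bar\jmath}\ge\lambda t'/\ell_*$. Then $1\le\bar\jmath\le D$. For $j=0,\dots,\bar\jmath$, divide the circle of directions $\mathbb R/\pi\mathbb Z$ into $\lambda^j$ equal *arcs of level $j$*, so that the divisions are nested.

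By averaging over rotations of these divisions, we can arrange the following for all squares $Q$ except some of total area $o(1)$, which we discard. For each $j\ge1$, every $e_\nu^Q$ is at distance at least $\lambda^{-j}/\log\lambda$ from the endpoints of level $j$. If $s_\mu$ is long at $y\in Q$, then by (14) the direction $e_\mu(y)$ lies in the same arcs as $e_\mu^Q$, at no less than half that distance from their endpoints.

For an arc $I$ of level $j$, let $R_I$ be the rectangle centred at the origin with half-sides $t$ and $\lambda^{-j}t$, directed along the midpoint of $I$. If $I'\subset I$ is of level $j+1$, then $R_{I'}\subset CR_I$ and $R_I\subset C\lambda R_{I'}$.

*Step 2: local polynomials.* For an arc $I$ containing some $e_\nu^Q$, put $U_I=\sum_{\nu:\,e_\nu^Q\in I}s_\nu$. Let $h\in O(\lambda^2)R_I$. If $e_\nu^Q\in I$ and $e_\mu^Q\notin I$, then $h=h'+h''$, where $h'\parallel e_\nu^Q$, $h''\parallel e_\mu^Q$, and both lengths are $O(\lambda^2t\log\lambda)=o(t')$. Accordingly, $\Delta_h$ is $\Delta_{h'}$ plus a translate of $\Delta_{h''}$.

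Make one list of the indices with direction in $I$ and another of the remaining indices, entering each index twice. Expand the factors of $\Delta_h^{2n}$ one at a time, using the first entries of the two lists. In each resulting term delete the entry that was used, and stop when a list is empty. By (14), every final term annihilates either $U_I$ or $s-U_I$.

Since $\Delta_h^3f=O(\epsilon)$ by (13), we obtain
$$
\Delta_h^rU_I(y)=O(\epsilon),\qquad r:=2n+3,
$$
provided that boundedly many points $y+v$ are regular and lie in $Q$. The vectors $v=o(t')$ depend only on $Q,I,h$. So for each $h$ this fails on a proportion of $Q$ that is at most $o(1)$ plus a constant times the proportion of irregular points.

Tile the plane by translates of $\lambda^2R_I$, apply Lemma 1 to the tiles inside $Q$, and sum over the tiles, the arcs and the squares. We obtain a set $X$ with $|X|=o(1)$ such that, for most $x$ and each arc $I$ as above,
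$$
U_I\ \text{ is within }O(\epsilon)\text{ of a polynomial in }\Pi_r\text{ on }(x+\lambda^{3/2}R_I)\setminus X.\tag{15}
$$
Here we used that, for most $x$, the rectangle $x+\lambda^{3/2}R_I$ lies in a single tile inside $Q$. Remove all other points from $G$.

Let $I_0\supset\dots\supset I_{\bar\jmath}$ be the arcs containing $e_1^Q$, and write $R_j=R_{I_j}$. For $\mu\in\mathcal L$ let $j(\mu)$ be the last $j$ with $e_\mu^Q\in I_j$. Passing to a substantial subset, we make these numbers constant on $G$. Put
$$
j^*=\max_{\mu\in\mathcal L}j(\mu),\qquad\sigma=\lambda^{-j^*}t,\qquad g_j=\sum_{j(\mu)=j}s_\mu,
$$
with $j^*=0$ if $\mathcal L$ is empty. We claim that for $x\in G$ and any constant $c$ there are $P,P_j\in\Pi_r$ with
$$
\begin{aligned}
s_1&=P+O(\epsilon)&&\text{on }(x+cR_{j^*})\setminus X,\\
g_j&=P_j+O(\epsilon)&&\text{on }(x+cR_j)\setminus X,\quad j\le j^*.
\end{aligned}\tag{16}
$$

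Call the case $\sigma\le w_0/\lambda$ *thin*. By (13) and (14), the extent of $cR_{j^*}$ across $e_1(x)$ is then $O(\sigma+tt'/\ell_0)=o(w_0)$. So $s_1$ is linear on $x+cR_{j^*}$, and we take $P$ linear. The case $j^*=\bar\jmath$ is thin, since then $\sigma\le\lambda^2tt'/\ell_*\le\lambda^{-13}w_0$. In that case $g_{\bar\jmath}-U_{I_{\bar\jmath}}$ is linear on the same rectangle.

Up to passive summands, we also have $g_j=U_{I_j}-U_{I_{j+1}}$ for $j<\bar\jmath$, and $s_1=U_{I_{j^*+1}}$ if $j^*<\bar\jmath$. Since $cR_j\subset\lambda^{3/2}R_{j+1}$, (16) follows from (15).

*Step 3: typical points.* Put $\ell'=\ell_0/\lambda$ and $w'=w_0/\lambda$. For $|\tau|\le\ell_0$ and $|\tau'|\le w_0$, the map $y\mapsto y+\tau e_1(y)+\tau'e_1(y)^\perp$ translates the points of $G$ within their cells. It is therefore injective and preserves measure. By Fubini's theorem, after removing a set of measure $o(1)$ from $G$, every $y\in G$ satisfies:

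(a) $y+(iw'/r)\,e_1(y)^\perp\notin X$ for $i=0,\dots,r-1$;

(b) $X$ has linear density $o(1)$ in the segments $y+[-t,t]e_1(y)$ and $y+[-2\ell',2\ell']e_1(y)$.

Next, there are $\gamma=\gamma(n,D)>0$ and a substantial $G'\subset G$ such that, for $x\in G'$, the set $G$ has density at least $\gamma$ in every $x+R_j$ and in the segment $x+[-\ell',\ell']e_1(x)$. Indeed, tile each $Q$ by translates of $\frac12R_j$. Also cut into pieces of length $\ell'$ the chords of the cells that have direction $e_1$ and meet $G$. These chords have length at least $2\ell_0$. The tiles and pieces in which $G$ has density below $4\gamma$ contain a part of $G$ of measure at most $C(D)\gamma$.

*Step 4: the Hessian of $P$.* We show that for $x\in G'$ there is a unit vector $e$ with direction in $I_{j^*}$ such that
$$
e^T\nabla^2P(x)\,e'=O(\epsilon/t^2)\quad\text{for all unit }e'\text{ with direction in }I_{j^*}.\tag{17}
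$$
This is trivial in the thin case, so let $\sigma>w'$. Then $t'/\ell_0\le\lambda^{-14-j^*}$ by (13), and hence $e:=e_1(x)$ has its direction in $I_{j^*}$.

Use coordinates $(y_1,y_2)$ with origin $x$ and axes $e,e^\perp$. Then $R_{j^*}$ is comparable to $[-t,t]\times[-\sigma,\sigma]$. Subtracting a linear polynomial from $s_1$ and its approximants, we may assume that $s_1=0$ on the cell of $x$.

Choose $r$ points of $G\cap(x+R_{j^*})$ whose second coordinates are at least $c\sigma$ apart. Through each draw the line $y_2=h_i(y_1)$ in the direction $e_1$ of that point. By (12) the slopes are $O(\sigma/\ell_0)$. Thus, for $|y_1|\le\ell'$, each $h_i$ varies by $o(\sigma)$, and $s_1$ is linear along each line.

Let $p_\tau$ be the polynomial of degree less than $r$ that interpolates $s_1(\tau,\cdot)$ at the nodes $h_i(\tau)$, and put $\Gamma(\tau)=p_\tau'(0)$. Then $\Gamma$ is a polynomial of bounded degree divided by $\prod_{i<j}(h_i-h_j)$. This denominator is constant on $[-\ell',\ell']$ up to a factor $1+o(1)$.

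By (b), for a set of $\tau$ of density at least $\gamma/2$ in $[-\ell',\ell']$, the point $(\tau,0)$ belongs to $G$ and no point $(\tau,h_i(\tau))$ belongs to $X$. For such $\tau$, the polynomial given by (16) at $(\tau,0)$ agrees with $p_\tau$ up to $O(\epsilon)$ on $\{\tau\}\times[-\sigma,\sigma]$. By (a), it is $O(\epsilon)$ at the $r$ points $(\tau,iw'/r)$, where $s_1$ vanishes. Hence $\Gamma(\tau)=O(\epsilon/w')$. The Remez and Markov inequalities now give, on all of $[-\ell',\ell']$,
$$
\Gamma'=O\big(\epsilon/(w'\ell')\big)=O(\lambda^4N\epsilon)=O(\epsilon/t^2).\tag{18}
$$

Along each of the $r$ lines, $s_1-P$ is a univariate polynomial. By (16), (b) and the Remez inequality, it is $O(\epsilon)$ for $|y_1|\le t$. Together with (18) this gives
$$
\partial_2P(\tau,0)=\Gamma(\tau)+O(\epsilon/\sigma)=\Gamma(0)+O(\epsilon/\sigma),\qquad|\tau|\le t,
$$
and so $\partial_1\partial_2P(0)=O(\epsilon/(\sigma t))$. The same argument on the line $y_2=0$ gives $P(\tau,0)=O(\epsilon)$ for $|\tau|\le t$, and so $\partial_1^2P(0)=O(\epsilon/t^2)$. Since $e'=(O(1),O(\sigma/t))$, (17) follows.

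*Step 5: recovering the label.* Apply Lemma 2 to $G'\subset G$ and the rectangles $R_j$. For $x\in G''$ we may take as $P_j$ in (16) the interpolant of $g_j$ on $x+V(R_j)$, because $G\cap X=\emptyset$ by (a). Put $H=\sum_j\nabla^2P_j(x)$.

Subtract $P$, all $P_j$ and the passive summands from the quadratic Taylor polynomial of $f$ at $x$. The result is $O(\epsilon)$ on $x+V(R_{j^*})$, and hence on $x+R_{j^*}$. Its second derivatives along directions in $I_{j^*}$ are therefore $O(\epsilon/t^2)=o(\rho)$. By (9) and (17), the integer $z=\xi(x/\rho)$ satisfies
$$
\exists e\ \forall e':\quad\big|(b_\rho+\rho z)\,e\cdot e'-e^THe'\big|\le\rho/10,\tag{19}
$$
where $e,e'$ are unit vectors with direction in $I_{j^*}$.

If two different integers satisfy (19), with witnesses $e$ and $e'$, then the symmetry of $H$ gives $|e\cdot e'|\le1/5$. Among three directions in the plane, two make an angle of at most $\pi/3$. So (19) has at most two solutions in $[K]$. On a substantial subset of $G''$, the label is always the least solution, or always the greatest.

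The label is thus a semialgebraic function of $x,\rho,b_\rho$ and the maps
$$
A_{\mu,i}(x)=\big(I,\ v,\ \text{the coefficients of }s_\mu\text{ at }x+v\big),\qquad\mu\in\mathcal L,
$$
where $I=I_{j(\mu)}$ and $v$ is the $i$-th point of $V(R_I)$. An arc is encoded by its middle unit vector and the cosine of its half-length.

It remains to check that these maps are ruled. Give $T(x)$ the direction $e_\mu(x+v)$ and the half-sides $\lambda^2\rho=\ell_*/\lambda$ and $1/(\lambda N)\le t$. Since $x+v\in G\cap Q$, the rectangle $T(x)+v$ lies in a cell of $s_\mu$, and its direction lies in $I$, away from the endpoints.

Suppose that $T(x)$ meets $T(x')$, and let $I',v'$ belong to $x'$. The axes of $T(x)+v$ and $T(x')+v'$ pass within $O(t)$ of a common point. If $I\ne I'$, their angle is at least $\lambda^{-\bar\jmath}/\log\lambda\ge\lambda^3t/\ell_*$. The extended axes then cross within distance $o(\ell_*)$ of both $x+v$ and $x'+v'$. This is impossible, since $s_\mu$ is long at these points.

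Hence $I=I'$ and $v=v'$. The translated rectangles then meet and lie in the same cell. So $A_{\mu,i}$ is ruled, contrary to (∗). □

*Proof of Theorem 3.* Assume (10). There are $D$ scales and $|\Omega_0|\ge3/4$. So for large $\lambda$ some regular $x\in\Omega_0$ avoids the exceptional sets of Lemmas 4 and 5 at all scales to which they apply.

If $s_\nu$ is active at $x$ for a scale $\rho$, then (11) gives
$$
\ell_\nu(x)<\lambda^3\rho,\qquad\rho\le\lambda^{2k+1}\epsilon\,(N\ell_\nu(x))^k.
$$
If it is active for two scales $N^{-u}$ and $N^{-u'}$, it follows that
$$
ku'\le u+k-\alpha+11/D.\tag{20}
$$

Consider the scales $\rho_j=\lambda^{-\lfloor Du_j\rfloor-1}$, $j=0,\dots,J$, with $u_j$ from (3). Since $\alpha>\alpha_{k,n}$, comparison of (3) with (20) shows that for large $D$ no summand is active for two of them.

For large $D$, Lemma 4 applies to $\rho_j$ if $(k+1)u_j\le\alpha_{k,n}$. By (4) and $u_J<1/2$, this holds for all $j\le J$. Likewise, for $k=2$, Lemma 5 applies if $1+u_j\le\alpha_{2,n}$. There are three cases.

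- If $k=1$, then $J=n$, and we find $n+1$ different summands.
- If $k=2$ and $n=2J+1$, then by (4) Lemma 5 applies to all $j\le J$. We find $2J+2$ different summands.
- If $k=2$ and $n=2J$, then $1+u_{J-1}=\frac53\alpha_{2,n}-1<\alpha_{2,n}$, so Lemma 5 applies to $j\le J-1$. We find $2J+1$ different summands.

Each case is a contradiction. Therefore, for all large $\lambda$, every admissible $s$ satisfies
$$
\|f-s\|_p\ge\|f-s\|_1>N^{-\alpha-1/D},\qquad N=\lambda^D,
$$
while $\|f\|_{W_p^{k+1}}=O(1)$. Choose $\alpha$ and $D$ so that $\alpha+1/D\le\alpha_{k,n}+\eta$. Since $\mathcal E_{k,n}(N)_p$ is nonincreasing in $N$ and $(\lambda+1)^D/\lambda^D$ is bounded, the estimate extends to all $N$. □
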